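# From Level Sets to Oracle Inequalities: A Short Proof for Isotonic-plus-Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takatsu, Zhang and Kuchibhotla estimate a regression function by an isotonic fit minus a linear term whose slope is chosen on held-out data. Their main theorem is an adaptive oracle inequality under an arbitrary random design and heteroscedastic, heavy-tailed errors. This article gives a short proof. Integrating over the level sets of the estimation error reduces the isotonic step to Doob's inequality, so that no entropy estimate, chaining or localized envelope is needed. The resulting bound holds in expectation, saves a logarithm, and allows any leading constant larger than one. The original statement displays the leading constant one, although its proof gives only a universal constant. An example shows that one is unattainable with the stated remainder.

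*Keywords:* Isotonic regression, Oracle inequality, Sample splitting, Heavy-tailed errors

## 1 Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be IID observations in $[0,1]\times\mathbb R$, and write
$$Y_i=f_0(X_i)+\xi_i,\qquad \mathbb E[\xi_i\mid X_i]=0,\qquad \mathbb E[\xi_i^2\mid X_i]\le\sigma^2,\tag{1}$$
where $\sigma>0$ and $f_0$ is bounded. The law of $X_i$ is arbitrary, and the law of $\xi_i$ may vary with $X_i$.

A Lipschitz function becomes monotone once a steep enough linear function is added. Takatsu, Zhang and Kuchibhotla (2023), henceforth TZK, therefore run isotonic regression on $Y+LX$, subtract $Lx$, and select $L$ by sample splitting. Their main result (TZK, Theorem 4.3) says that this estimator competes with every monotone $m$-step function minus a linear term. The cost is of order $m\log^2(n)/n$, plus a selection error.

Our proof rests on one observation. On an interval where the competing step function is constant, the error $h$ of the isotonic fit relative to it is monotone. For $h\ge0$,
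$$h=\int_0^\infty 1\{h>t\}\,dt,\qquad h^2=\int_0^\infty 2t\,1\{h>t\}\,dt,\tag{2}$$
and the sets $\{h>t\}$ belong to a fixed family of nested intervals. Along such a family, the empirical process is a partial-sum process. This has the following consequences.

- **Fewer tools.** The original argument uses entropy bounds for VC-major classes, Dudley's integral, localized envelopes, the contraction principle, population projections, and conditioning on a boundedness event. None of these appears here. We import only the min–max formula, symmetrization and Doob's inequality.
- **A stronger conclusion.** The bound holds in expectation for every $n\ge3$, with $m\log(n)/n$ in place of $m\log^2(n)/n$.
- **The leading constant.** We obtain the constant $1$ for fixed $L$, and $1+\delta$ for any $\delta>0$ after selection. The statement in TZK displays the constant $1$ after selection, which their proof does not give and which is false in general (Remark 4.2).

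### Notation

We write $P$ for the law of $(X,Y)$, $P(A)$ for the probability that $X\in A$, and $\|\cdot\|$ for the $L_2(P)$ norm. Estimated functions are held fixed when integrated against $P$. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$, and $a_+=\max(a,0)$.

## 2 Literature Review

For fixed designs, adaptive risk bounds in isotonic regression are due to Zhang (2002) and Chatterjee, Guntuboyina and Sen (2015). Bellec (2018) obtained leading constant one. The ideas of working on each constant piece of a competitor and of using martingale inequalities come from this literature. Baraud (2026) treats heteroscedastic errors under a fixed design and $\ell_1$ loss.

Apart from TZK, the closest random-design result is Theorem 3 of Han and Wellner (2018), whose envelope method TZK extend to heteroscedastic errors. Both papers obtain $m\log^2(n)/n$. Han and Wellner (2018, Remark 5) trace the second logarithm to the entropy estimate.

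Several devices below are borrowed. Keeping a negative quadratic term in the basic inequality, instead of localizing, is the offset method of Liang, Rakhlin and Sridharan (2015). Integration over level sets is a known way to handle VC-major classes; see Baraud (2016), and Baraud and Birgé (2016) for shape-restricted estimation. The simplification here comes from applying (2) to the empirical process and its offset together, one level at a time.

The selection step is a truncated version of the standard exponential-moment argument for hold-out; see van der Vaart, Dudoit and van der Laan (2006), and Mitchell and van de Geer (2008) for polynomial tails. Selectors from a general dictionary are known not to satisfy fast oracle inequalities with leading constant one (Rigollet and Tsybakov, 2012, Section 2.1). Appendix C exhibits this phenomenon for the present estimator.

## 3 Estimation Procedure

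Let $\mathcal L\subset\mathbb R$ be nonempty and compact, and put $L_+=\max_{L\in\mathcal L}|L|$. The procedure called MEAN in TZK is as follows.

1. Split the sample into $D_1$ and $D_2$, of sizes $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$, with empirical measures $\mathbb P_1$ and $\mathbb P_2$.
2. For each $L\in\mathcal L$, let $\hat g_L$ minimize $\mathbb P_1(Y+LX-g(X))^2$ over non-decreasing $g$. Set $\hat f_L(x)=\hat g_L(x)-Lx$.
3. Let $\hat L$ minimize $\mathbb P_2(Y-\hat f_L(X))^2$ over $\mathcal L$, and output $\hat f_n=\hat f_{\hat L}$.

In Step 2 we use the min–max formula (Robertson, Wright and Dykstra, 1988, Theorem 1.4.4):
$$\hat g_L(x)=\min_{b\ge x}\ \max_{a\le x}\ \frac{\mathbb P_1[(Y+LX)1\{a\le X\le b\}]}{\mathbb P_1 1\{a\le X\le b\}}.\tag{3}$$
Here $a,b$ range over the covariates in $D_1$, and $\hat g_L$ is extended as a constant on either side of their range. The proofs apply unchanged to the left-continuous step interpolation of the fitted values.

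## 4 Oracle Inequalities and Rates of Convergence

Throughout, $n\ge3$ and $K=\|f_0\|_\infty+\sigma+L_+$. Let $\mathcal F_m(L)$ consist of the functions $g(x)-Lx$, where $g$ is non-decreasing and constant on each of at most $m$ intervals partitioning $[0,1]$. The selection step uses one of the two tail conditions of TZK.

**(A1)** For some $q\ge2$, $\ \mathbb E[|\xi|^q\mid X]^{1/q}\le C_q$ almost surely.

**(A2)** For some $\beta>0$ and all $q\ge1$, $\ \mathbb E[|\xi|^q\mid X]^{1/q}\le C_\beta q^{1/\beta}$ almost surely.

Set $T_n=C_qn^{1/q}$ under (A1), and $T_n=eC_\beta(\log n)^{1/\beta}$ under (A2). Taking $q=\log n$ in the second case, both conditions give $\mathbb E|\xi|^q\le T_n^q/n$. Hence
$$\mathbb E\,|\xi|1\{|\xi|>T_n\}\le T_n/n.\tag{4}$$
This is the only use of (A1) and (A2).

### 4.1 Oracle inequalities for each stage

The first stage needs nothing beyond (1).

**Proposition 4.1 (Fixed slope).** *For all $L\in\mathcal L$, $m\ge1$ and $f\in\mathcal F_m(L)$,*
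$$\mathbb E\Big[\|\hat f_L-f_0\|^2-\|f-f_0\|^2\Big]_+\lesssim\frac{mK^2\log n}{n}.$$

The second stage does not use monotonicity, and applies to any family of first-stage estimators.

**Proposition 4.2 (Selection).** *Assume (A1) or (A2). Let $\mathcal G$ be a class of functions determined by $D_1$. Suppose that, in the supremum norm, $\mathcal G$ lies within distance $F$ of $f_0$, has diameter $\rho$, and contains an $\eta$-net of $J$ elements. Given $D_1$, fix $f_1\in\mathcal G$ and $\delta\in(0,1]$, and define*
$$U_f=(Y-f_1(X))^2-(Y-f(X))^2,\qquad \Phi=\sup_{f\in\mathcal G}\Big\{(\mathbb P_2-P)U_f-\frac\delta8\|f-f_1\|^2\Big\}\ge0.$$
*Then any minimizer $\hat f$ of $\mathbb P_2(Y-f(X))^2$ over $\mathcal G$ satisfies*
$$\|\hat f-f_0\|^2\le(1+\delta)\|f_1-f_0\|^2+2\Phi,\tag{5}$$
*and*
$$\mathbb E[\Phi\mid D_1]\lesssim\Big(\rho T_n+\frac{(\sigma+F)^2}{\delta}\Big)\frac{\log(2J)}{n}+(\sigma+F)\eta.\tag{6}$$

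Both propositions are proved in Appendix B.

### 4.2 Oracle inequality for the two-stage estimator

**Theorem 4.3.** *Assume (1) and either (A1) or (A2). There is a universal constant $C$ such that, for all $\delta\in(0,1]$, $L\in\mathcal L$, $m\ge1$ and $f\in\mathcal F_m(L)$,*
$$\mathbb E\Big[\|\hat f_n-f_0\|^2-(1+\delta)\|f-f_0\|^2\Big]_+\le C\Big\{\Big(m+\frac1\delta\Big)K^2+L_+T_n\Big\}\frac{\log n}{n}.\tag{7}$$
*Moreover, for each $\epsilon\in(0,1)$, with probability greater than $1-\epsilon$,*
$$\|\hat f_n-f_0\|^2\le\inf_{L\in\mathcal L}\inf_{m\ge1}\Big\{(1+\delta)\inf_{f\in\mathcal F_m(L)}\|f-f_0\|^2+\frac{CmK^2\log n}{\epsilon n}\Big\}+\frac{C\log n}{\epsilon n}\Big(\frac{K^2}{\delta}+L_+T_n\Big).\tag{8}$$

The proof is in Appendix A. If $f_0\in\mathcal F_m(L)$ for some $L\in\mathcal L$, then (7) bounds the risk by a multiple of $(mK^2+L_+T_n)\log(n)/n$. If $f_0(x)+Lx$ is only non-decreasing, round it to a grid of mesh $K(\log(n)/n)^{1/3}$ to obtain
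$$\mathbb E\|\hat f_n-f_0\|^2\lesssim K^2\Big(\frac{\log n}{n}\Big)^{2/3}+\frac{L_+T_n\log n}{n}.$$

**Remark 4.1 (Recovering the remainders of TZK).** Put $B_n=\|f_0\|_\infty+\sigma^2+L_+$. Let $R_n=n^{-1+1/q}$ under (A1) and $R_n=n^{-1}(\log n)^{1/\beta}$ under (A2). The remainders in TZK's Theorem 4.3 are
$$R^{\rm Est}=C_\epsilon\frac{m\sigma^2B_n^2\log^2n}{n},\qquad R^{\rm CV}=C_\epsilon\log(1+L_+\sqrt n)\Big(B_nR_n+\frac{B_n^2}{n}\Big).$$
As their Theorem A.1 specifies, $C_\epsilon$ may depend on $\sigma$ and the tail constants.

Now $T_n/n$ is a constant multiple of $R_n$. Also $K\le B_n/(1\wedge\sigma)$, $\ 1\vee L_+\le B_n/(1\wedge\sigma^2)$, and
$$L_+\log n\le2(1\vee L_+)\log(1+L_+\sqrt n).$$
The last inequality is immediate for $L_+\ge1$, and follows from concavity of the logarithm for $L_+<1$. Thus, for fixed $\delta$, the two $K^2$ terms in (8) sum to at most $R^{\rm Est}$, and the $L_+T_n$ term is at most $R^{\rm CV}$, whatever the value of $L_+$.

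**Remark 4.2 (The leading constant).** TZK print their theorem with no factor in front of $\|f-f_0\|^2$. They derive it from their Theorem 4.1, which has an unspecified universal factor $\mathfrak C$ in that position, and their fixed-slope bound also loses a constant. Taking $\delta=1$ in (8) proves their theorem with $\mathfrak C=2$, and smaller $\delta$ gives every $\mathfrak C>1$. Appendix C shows that $\mathfrak C=1$ is false with the stated remainders. It also shows that $\mathfrak C=1$ becomes true after adding a term of order $(\log(n)/n)^{5/6}$. That appendix is not needed for Theorem 4.3.

## 5 Conclusions

The oracle inequality for isotonic-plus-linear regression follows from a maximal inequality along nested intervals and an exponential moment on a grid of slopes. The first ingredient relies on the total order of the covariate space. We make no claim about the convex and multivariate decompositions that TZK also propose.

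## Appendix A. Proof of the Two-stage Oracle Inequality

We need two stability properties of the first stage. TZK prove the first, and a version of the second that holds in probability. Short proofs of both are in Appendix B.1.

**Lemma A.1.** *For $L,L'\in\mathcal L$,*
$$\|\hat f_L-\hat f_{L'}\|_\infty\le2|L-L'|,\qquad\|\hat g_L\|_\infty\le\|f_0\|_\infty+L_++S,$$
*where $S\ge0$ depends only on $D_1$ and satisfies $\mathbb E[S^2\mid X_1,\dots,X_n]\lesssim\sigma^2$.*

**Proof of Theorem 4.3.** Apply Proposition 4.2 to $\mathcal G=\{\hat f_{L'}:L'\in\mathcal L\}$ with $f_1=\hat f_L$. By Lemma A.1, $\rho\le4L_+$ and we may take $F=2K+S$, so that $\mathbb EF^2\lesssim K^2$.

Cut $[-L_+,L_+]$ into $4n$ equal intervals, and choose a point of $\mathcal L$ from each interval that meets it. This gives an $\eta$-net with $\eta=K/n$ and $J\le4n$. By (6),
$$\mathbb E\Phi\lesssim\Big(\frac{K^2}{\delta}+L_+T_n\Big)\frac{\log n}{n}.$$
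By (5),
$$\Big[\|\hat f_n-f_0\|^2-(1+\delta)\|f-f_0\|^2\Big]_+\le2\Big[\|\hat f_L-f_0\|^2-\|f-f_0\|^2\Big]_++2\Phi,$$
and Proposition 4.1 gives (7).

The infimum in (8) is deterministic. Choose $(L,m,f)$ attaining it up to $K^2/n$, apply Markov's inequality to (7), and enlarge $C$. This proves (8). ∎

## Appendix B. Proofs of the Supporting Results

We use Doob's inequality in the form $\mathbb E\max_{k\le N}Z_k^2\le4\mathbb EZ_N^2$ for a square-integrable martingale $(Z_k)$.

### B.1 Stability of the first stage

**Proof of Lemma A.1.** Replacing $L$ by $L'$ changes each average in (3), and the term $Lx$, by at most $|L-L'|$. This proves the first bound.

Sort $D_1$ by covariate, breaking ties by index. By (3), each extreme value of $\hat g_L$ is an average of $Y+LX$ over the first $k$ or the last $k$ observations, for some $k$. The second bound therefore holds with $S$ equal to the largest absolute average of the errors over such blocks.

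Given the covariates, the sorted errors $\xi_{(i)}$ are independent and centered. So $Z_k=\sum_{i\le k}\xi_{(i)}/i$ is a martingale with second moments at most $2\sigma^2$. Summation by parts gives
$$\Big|\frac1k\sum_{i\le k}\xi_{(i)}\Big|=\Big|Z_k-\frac1k\sum_{j<k}Z_j\Big|\le2\max_j|Z_j|.$$
Apply Doob's inequality, and repeat with the order reversed. ∎

### B.2 A maximal inequality for nested intervals

**Lemma B.1.** *Let $\mathcal A$ be a deterministic family of intervals, totally ordered by inclusion and containing $\emptyset$. Let $V=V(X,Y)$ satisfy $\mathbb E[V^2\mid X]\le v^2$. For $p>0$, put*
$$\Delta_p(V)=\sup_{A\in\mathcal A,\ P(A)\le p}\big|(\mathbb P_1-P)[V1_A(X)]\big|.$$
*Then $\mathbb E\Delta_p(V)^2\le16v^2p/n_1$.*

**Proof.** Let $\varepsilon_i$ be independent random signs. Symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.1) gives
$$\mathbb E\Delta_p(V)^2\le\frac4{n_1^2}\,\mathbb E\sup_{P(A)\le p}\Big(\sum_{i\in D_1}\varepsilon_iV_i1_A(X_i)\Big)^2.$$
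These intervals are nested, so their union $A_*$ has $P(A_*)\le p$. Given the data, the sums above are partial sums in a single ordering of the observations in $A_*$. Doob's inequality bounds the right side by $16n_1^{-2}\,\mathbb E\sum_iV_i^21_{A_*}(X_i)\le16v^2p/n_1$. ∎

### B.3 Isotonic regression with a fixed slope

**Proof of Proposition 4.1.** Write $f(x)=g(x)-Lx$, with $g$ constant on each interval $I_j$. Since $|f_0(x)+Lx|\le K$, clipping $g$ to $[-K,K]$ can only reduce $\|f-f_0\|$. We may therefore assume $|g|\le K$. Put
$$h=\hat g_L-g=\hat f_L-f,\qquad W=Y-f(X),\qquad M=2K+S.$$
Then $|h|\le M$ and $\mathbb E[W^2\mid X]\le5K^2$.

*Step 1: the basic inequality.* The function $\hat g_L-th$ is non-decreasing for $t\in[0,1]$. Hence $\mathbb P_1(W-h+th)^2$ is minimized over $[0,1]$ at $t=0$, which gives $\mathbb P_1(Wh-h^2)\ge0$. Consequently,
$$\|\hat f_L-f_0\|^2-\|f-f_0\|^2=P(h^2-2Wh)\le2(\mathbb P_1-P)(Wh-h^2)-Ph^2.\tag{9}$$

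*Step 2: level sets.* For $s=\pm1$, let $A_{j,s,t}=\{x\in I_j:sh(x)>t\}$. Applying (2) to the positive and negative parts of $h$, the right side of (9) equals
$$2\sum_{j}\sum_{s=\pm1}\int_0^M\Big\{(\mathbb P_1-P)\big[(sW-2t)1_{A_{j,s,t}}\big]-tP(A_{j,s,t})\Big\}\,dt.\tag{10}$$
Fix $j$ and $s$. Since $h$ is non-decreasing on $I_j$, the set $A_{j,s,t}$ is a final segment of $I_j$ if $s=1$, and an initial segment if $s=-1$. Let $\mathcal A$ be the family of all segments of that type, and put
$$\Delta_p=\Delta_p(W)+2M\Delta_p(1).$$
The variable $\Delta_p(1)$ depends only on the covariates, and $\mathbb E[M^2\mid X_1,\dots,X_n]\lesssim K^2$. Lemma B.1 thus gives
$$\mathbb E\Delta_p^2\lesssim K^2p/n.\tag{11}$$

*Step 3: integration.* Let $\mathcal P=\{1,\frac12,\frac14,\dots\}\cap[1/n,1]$. Either $P(A_{j,s,t})\le1/n$, or $p/2<P(A_{j,s,t})\le p$ for some $p\in\mathcal P$. The integrand in (10) is at most $\Delta_{1/n}$ in the first case, and at most $\Delta_p-tp/2$ in the second. The integral is therefore at most
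$$M\Delta_{1/n}+\sum_{p\in\mathcal P}\int_0^\infty\Big(\Delta_p-\frac{tp}{2}\Big)_+dt=M\Delta_{1/n}+\sum_{p\in\mathcal P}\frac{\Delta_p^2}{p}.$$
There are at most $2+\log_2n$ terms on the right, all non-negative. Each has expectation $\lesssim K^2/n$ by (11), using Cauchy–Schwarz for the first. Summing over the at most $2m$ pairs $(j,s)$ completes the proof. ∎

### B.4 Selection under heavy-tailed errors

**Proof of Proposition 4.2.** Condition on $D_1$. Put $a=\|f_1-f_0\|^2$ and $b=\|\hat f-f_0\|^2$. Since $\mathbb P_2U_{\hat f}\ge0$,
$$b-a=-PU_{\hat f}\le\Phi+\frac\delta8\|\hat f-f_1\|^2\le\Phi+\frac\delta4(a+b).\tag{12}$$
Rearranging gives (5).

If $\|f-f'\|_\infty\le\eta$, then $|U_f-U_{f'}|\le2\eta(|\xi|+F)$ and $\big|\|f-f_1\|^2-\|f'-f_1\|^2\big|\le4F\eta$. Restricting the supremum in $\Phi$ to the net therefore costs $\lesssim(\sigma+F)\eta$ in expectation.

Next, write $U_f=(f-f_1)(2\xi+2f_0-f-f_1)$, and define $U_f'$ by replacing $\xi$ with $\xi1\{|\xi|\le T_n\}$. By (4), this replacement costs at most $4\rho T_n/n$ in expectation. Moreover,
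$$|U_f'|\le2\rho(T_n+F),\qquad P(U_f')^2\le4(\sigma+F)^2\|f-f_1\|^2.$$
Set $1/\lambda=2\rho(T_n+F)+32(\sigma+F)^2/\delta$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\log Pe^{\lambda U_f'}\le\lambda PU_f'+\lambda\frac\delta8\|f-f_1\|^2.$$
Thus $H_f=(\mathbb P_2-P)U_f'-\frac\delta8\|f-f_1\|^2$ satisfies $\mathbb Ee^{\lambda n_2H_f}\le1$. By Jensen's inequality, the expected maximum of $H_f$ over the net is at most $\log(J)/(\lambda n_2)$. Adding the three contributions and using $\rho\le2F$ gives (6). ∎

## Appendix C. The Leading Constant

This appendix justifies Remark 4.2.

### C.1 The constant one fails with the original remainders

**Proposition C.1.** *Let $\mathcal L=[-1,1]$. There is $p_0>0$ with the following property. For every large even $n$, there are a law $P$ and a function $f\in\mathcal F_2(0)$ such that*
$$\Pr\Big(\|\hat f_n-f_0\|^2\ge\|f-f_0\|^2+n^{-9/10}\Big)\ge p_0.$$
*Under $P$, $\|f_0\|_\infty=3$, and the conditional law of $\xi$ is either $N(0,1)$ or the point mass at zero.*

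For these laws, the parameters on which $C_\epsilon$ may depend are fixed, and $R^{\rm Est}+R^{\rm CV}=O(\log^2(n)/n)$ at $m=2$. The sample-size threshold in TZK depends only on $\epsilon$. Their inequality with leading constant one therefore fails for $\epsilon<p_0$.

**Proof.** Write $n=2N$, and put
$$k=\lfloor N^{1/5}\rfloor,\qquad\theta=\sqrt{8k/N},\qquad\gamma=\sqrt{k\log(N)/N},\qquad L_1=N^{-1/6}.$$
Give mass $1/(2k)$ to each *left* point $j/(2k)$, $1\le j\le k$, and let $Y\sim N(0,1)$ there. Give mass $1/4$ to each of the *right* points $1-\theta$ and $1$, with $Y=3$ and $Y=3-\theta$ respectively. Set $f_0=0$ away from the right points. The competitor $f=(3-\theta/2)1\{x>1/2\}$ has $\|f-f_0\|^2=k/N$.

By binomial and Gaussian tail bounds, all cell counts in both samples equal their means times $1+O_P(\gamma)$, uniformly, and the left training means of $Y$ are uniformly $O_P(\gamma)$. The following therefore hold with probability tending to one.

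- For all $L\in\mathcal L$, the left cell means of $Y+LX$ are below $1$ and the right ones are above $1$. The two groups are thus fitted separately.
- For all $L\ge L_1$, the left cell means of $Y+LX$ are increasing, because $L_1/k\gg\gamma$. Thus $u_L=\hat f_L1_{[0,1/2]}$ agrees with $u_1$ on the support, and its left values are the training means of $Y$.

It follows that
$$N\|u_1\|^2=\chi_k^2\,(1+O_P(\gamma))=k+\sqrt{2k}\,G_1+o_P(\sqrt k),$$
where $G_1=(\chi^2_k-k)/\sqrt{2k}$ depends on $D_1$ and is asymptotically standard normal.

The slope $\hat L$ minimizes $V(L)=N\mathbb P_2\{(Y-\hat f_L)^2-\xi^2\}$. At $L=1$ the right points are fitted exactly, so
$$V(1)=N\mathbb P_2(u_1^2-2\xi u_1)=k+\sqrt k\,(\sqrt2G_1+2G_2)+o_P(\sqrt k).$$
Here $G_2$ is standard normal given $D_1$ and the validation covariates.

Now let $L\le L_1$. Since $\hat g_L$ is non-decreasing, the values of $\hat f_L-f_0$ at the two right points differ by at least $\theta(1-L_1)$. These points contribute at least
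$$\frac N4\,(1-O_P(\gamma))\,\frac{\theta^2(1-L_1)^2}{2}=k-o_P(\sqrt k)$$
to $V(L)$. For the left points, apply Proposition 4.2 to $\{f_0\}\cup\{f_0+u_L:L\in\mathcal L\}$, with $f_1=f_0$, $\delta=1$ and the grid from Appendix A. Their contribution satisfies, uniformly in $L$,
$$N\mathbb P_2(u_L^2-2\xi u_L)\ge-N\Phi=-O_P(\log^{3/2}N).$$
Hence $\inf_{L\le L_1}V(L)\ge k-o_P(\sqrt k)$.

The event $\{\sqrt2G_1>2,\ \sqrt2G_1+2G_2<-1\}$ has positive limiting probability. On this event, apart from a set of vanishing probability, $\hat L>L_1$ and
$$\|\hat f_n-f_0\|^2\ge\|u_1\|^2\ge k/N+\sqrt k/N.$$
Finally, $\sqrt k/N\ge n^{-9/10}$ for large $n$. ∎

### C.2 The constant one holds with an additional term

**Proposition C.2.** *Put $r=\log(n)/n$. With a larger universal $C$, inequality (8) holds with $1+\delta$ replaced by $1$ and $K^2/\delta$ replaced by $K^2r^{-1/6}$.*

The added term has order $K^2r^{5/6}$. Under (A1) with $q\le6$ and fixed $L_+>0$, it is of smaller order than the selection error already present.

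**Proof.** Let $L^*=\max\mathcal L$. The class $\{g(x)-L^*x:g\text{ non-decreasing}\}$ is convex, and contains every $\hat f_L$ and every $\mathcal F_m(L)$. Let $d$ be its distance from $f_0$. In (12), the parallelogram law gives the better bound
$$\|\hat f-f_1\|^2\le2(a-d^2)+2(b-d^2).$$
So (5), and hence (8), hold with $d^2$ subtracted from each squared error. Define
$$Q=\inf_{L,m,f}\big\{\|f-f_0\|^2+C\epsilon^{-1}mK^2r\big\}.$$
Then, with probability greater than $1-\epsilon$,
$$\|\hat f_n-f_0\|^2\le Q+\delta(Q-d^2)+C\epsilon^{-1}r\,(K^2/\delta+L_+T_n).$$

Take a non-decreasing $g$ with $|g|\le K$ such that $g(x)-L^*x$ nearly attains $d$. Let $w=Kr^{1/3}$, and let $\zeta$ be uniform on $[0,1]$. The function $w\lfloor g/w+\zeta\rfloor$ is non-decreasing and takes at most $2r^{-1/3}+2$ values. At each point it has mean $g$ and variance at most $w^2/4$. Averaging over $\zeta$ shows that $Q-d^2\lesssim\epsilon^{-1}K^2r^{2/3}$. The choice $\delta=r^{1/6}$ finishes the proof. ∎
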